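\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newcommand{\C}{{\cal C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\cqfd}{\hfill\rule{1.8mm}{1.8mm}\medbreak}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{Generic identifiability of fully excited networks with given out-degrees: how many measurements does it take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bazanella, Gevers, Hendrickx and Parraga characterized the sets of measured nodes from which a linear dynamical network is generically identifiable, when its topology is known and all its $L$ nodes are excited. They showed that one must measure every sink, and at least $D$ nodes, where $D$ is the largest out-degree. We determine how far the true minimum $\mu$ can be from these bounds. For every out-degree sequence we find the smallest and the largest value of $\mu$ over all graphs, connected or not. For every sequence with at least $L-1$ edges and $D\le\sqrt L$, we give an explicit formula that equals $\mu$, up to a factor depending only on $\varepsilon$, for all but a fraction $\varepsilon$ of the graphs. In this range, the known bounds give the typical order of $\mu$ if no node has out-degree one. Otherwise they can be far off: over sink-free sequences with $2\le D\le\sqrt L$, the largest typical order of $\mu$ is exactly $D^{4/3}L^{1/3}$. This is $L^{1/3}$ for out-degrees one and two, and a constant fraction of all nodes when $D$ is of order $\sqrt L$.
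\end{abstract}

\section{INTRODUCTION}\label{intro}
This paper is about the number of sensors needed to identify a network of linear transfer functions whose graph is known and whose nodes all receive a known excitation. Bazanella, Gevers, Hendrickx and Parraga \cite{BGHP} proved that a set of measured nodes is generically sufficient exactly when the out-neighbors of each node can be joined to it by vertex-disjoint paths. We write $\mu$ for the least size of such a set.

The main practical message of \cite{BGHP}, and of its journal version \cite{HGB}, is that $\mu$ is often much smaller than the number $L$ of nodes. The evidence consists of trees, loops and small examples. The general estimates in these papers are lower bounds, and they amount to the larger of the number of sinks and the largest out-degree $D$. This leaves three questions.
\begin{enumerate}
\item Do the out-degrees imply a better lower bound?
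\item How large can $\mu$ be when the out-degrees are given?
\item How large is $\mu$ for most graphs with these out-degrees? When is it really a small fraction of $L$?
\end{enumerate}

We answer the first two questions exactly, for every out-degree sequence, allowing disconnected graphs. We answer the third up to a constant factor, for every sequence $(d_i)$ with at least $L-1$ edges and $D\le\sqrt L$. Suppose that $s$ nodes have out-degree zero and $a$ have out-degree one, and put $b=L-a$ and $Q=\sum_i d_i(d_i-1)$. Then $\mu$ is typically of order
\begin{equation}\label{Phi}
\Phi=s+D+\ln\Big(1+\frac{L}{b+\sqrt L}\Big)+\min\Big\{\sqrt Q,\ \frac{aQ}{b^2}\Big\},
\end{equation}
where the last term is zero if $Q=0$. The first two terms are those of \cite{BGHP}, and the third counts loops that have no exit. The fourth comes from chains of nodes of out-degree one that merge, and it can dominate the others by a power of $L$.

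The closest later work is that of Cheng, Shi and Van den Hof \cite{CSV}. They bound $\mu$ by the size of a covering of the given graph by disjoint anti-pseudotrees, and they compute such coverings heuristically. Van Waarde, Tesi and Camlibel \cite{WTC} treat the stronger requirement of identifiability for all transfer functions. In combinatorial optimization, computing $\mu$ is a variant of source location with vertex-connectivity demands, which has been studied from the viewpoint of algorithms and hardness \cite{NII,SMF}. For random graphs with a constant out-degree, the giant strong component is described in \cite{CD}. The analogue of question 3 for structural controllability was studied by Liu, Slotine and Barab\'asi \cite{LSB} with methods of statistical physics. We know of no earlier determination of the largest or the typical value of $\mu$ for given out-degrees.

Section~\ref{problem} states the problem and Section~\ref{examples} gives examples. Section~\ref{basic} contains two elementary lemmas. Questions 1 and 2 are answered in Section~\ref{extremal}, and question 3 in Section~\ref{typical}. Section~\ref{conclusion} concludes, and the longer proofs are in the Appendix.

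\section{Statement of the problem}\label{problem}
The model is that of \cite{BGHP}:
\[
w=Gw+r,\qquad y=Cw .
\]
The node signals $w$ are indexed by $V=\{1,\dots,L\}$, with $L\ge2$. The vector $r$ contains the known excitations, and the matrix $C$ selects the set $\C\subseteq V$ of measured nodes. The entry $G_{ji}$ is an unknown proper rational transfer function if $(i,j)$ is an edge, and is zero otherwise.

\smallskip\noindent{\bf Standing assumptions.}
\begin{itemize}
\item The graph is known. It has no self-loops or parallel edges, but it may contain both $(i,j)$ and $(j,i)$, and it need not be connected.
\item The network is well posed and stable, and every node is excited, so that the data determine $C(I-G)^{-1}$.
\item No bound on the orders of the transfer functions is known.
\end{itemize}

We call $\C$ \emph{identifying} if $C(I-G)^{-1}$ generically determines $G$ among the matrices consistent with the graph; see \cite[Definition 1]{HGB}. Let $N_i^+$ be the set of out-neighbors of $i$. A set $S$ is \emph{linked} to $\C$ if there are $|S|$ vertex-disjoint paths from $S$ to $\C$, where a single node counts as a path. The following is the only system-theoretic fact that we use.

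\begin{theorem}[\cite{BGHP}, Theorem 5.4]\label{known}
The set $\C$ is identifying if and only if $N_i^+$ is linked to $\C$ for every node $i$.
\end{theorem}

In particular $\mu\ge D$, and every sink with an incoming edge must be measured. The equation count of \cite[Theorem 4.2]{BGHP} gives the average out-degree of the non-sinks, which is at most $D$. Our problem is to describe $\mu$ over all graphs on $V$ with prescribed out-degrees $d_i=|N_i^+|$.

\section{Motivating examples}\label{examples}
Consider first a ring of $L\ge3$ nodes in which $i$ points to $i+1$ and $i+2$ modulo $L$. Measuring $L-1$ and $L$ is enough. For $i\ne L-1$, the two paths advance in steps of two until they reach these nodes. For $i=L-1$, take the paths $(L)$ and $(1,2,\dots,L-1)$. Thus $\mu=2$.

Now arrange an even number $L\ge4$ of nodes in a ring of pairs. Each node points to its partner and to the first node of the next pair. All edges leaving a pair end at one node, so every pair must contain a measured node, and $\mu\ge L/2$. Both graphs are strongly connected and have all out-degrees equal to two.

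Finally, give out-degree two to about $b$ nodes and out-degree one to the others, and choose the edges at random. The bounds of \cite{BGHP} never exceed two here. Theorem~\ref{main} gives the following typical orders.
\[
\begin{array}{c|ccccc}
b&0&L^{1/2}&L^{2/3}&L^{5/6}&L\\ \hline
\mu&\ln L&L^{1/4}&L^{1/3}&L^{1/6}&1
\end{array}
\]
Adding unknown edges thus first raises the number of sensors and then lowers it. An additional edge creates a demand for a second path, but it also offers a detour to the paths of other nodes.

\section{Basic results}\label{basic}
\noindent{\bf Notations and definitions:}
\begin{itemize}
\item a \emph{relay} is a node of out-degree one, and a \emph{branching node} is a node of out-degree at least two;
\item $s$ is the number of nodes of out-degree zero, $a$ the number of relays, and $b=L-a$;
\item $D=\max_i d_i$ and $Q=\sum_i d_i(d_i-1)$;
\item $\Lambda$ and $\psi$ are the third and fourth terms of \eqref{Phi};
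\item for $X\subseteq V$, $\overline X=X\cup\bigcup_{u\in X}N_u^+$ and $\partial X=\overline X\setminus X$; also $\overline u=\{u\}\cup N_u^+$;
\item $X$ is \emph{dominating} if $\overline X=V$.
\end{itemize}

We first restate the bottleneck condition of \cite{BGHP} in terms of the unmeasured nodes.

\begin{lemma}\label{cut}
The set $\C$ is identifying if and only if, for every node $i$ and every $X\subseteq V\setminus\C$,
\begin{equation}\label{hall}
|N_i^+\cap\overline X|\le|\partial X|,\qquad\text{or equivalently}\qquad|\overline X\setminus N_i^+|\ge|X| .
\end{equation}
\end{lemma}
\pf Every path from $\overline X$ to $\C$ meets $\partial X$, so \eqref{hall} is necessary. Conversely, suppose that $N_i^+$ is not linked to $\C$. By Menger's theorem, some set $Z$ with $|Z|<d_i$ meets all paths from $N_i^+$ to $\C$. Let $X$ be the set of nodes reachable from $N_i^+$ by paths that avoid $Z$. Then $X\cap\C=\emptyset$, $\partial X\subseteq Z$ and $N_i^+\setminus\overline X\subseteq Z\setminus\partial X$. Hence $|N_i^+\cap\overline X|\ge d_i-|Z|+|\partial X|>|\partial X|$. \cqfd

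\begin{lemma}\label{repair}
If all but $k$ of the out-neighbors of $i$ form a set linked to $\C$, then $N_i^+$ becomes linked after at most $k$ nodes are added to $\C$.
\end{lemma}
\pf Start each of the given paths at its last node in $N_i^+$. The remaining $k$ out-neighbors lie on none of these paths. Measure them. \cqfd

\section{Extremal results}\label{extremal}
The following rule builds a set $U$ of nodes that will be left unmeasured. Start with $U=\emptyset$. As long as $R=V\setminus\overline U$ is nonempty, add to $U$ a node $u\in V$ that maximizes $|\overline u\cap R|$, breaking ties in favor of the largest out-degree.

Apart from the tie-breaking, this is the usual greedy algorithm for dominating sets. Complements of dominating sequences are also known to be related to zero forcing sets \cite{Bresar}. Although the rule never examines a path, it guarantees all the path conditions at once.

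\begin{theorem}\label{greedy}
In every graph, the complement of the dominating set $U$ produced by this rule is identifying.
\end{theorem}
\pf We check \eqref{hall} for a node $i$ and a nonempty $X\subseteq U$. Let $u$ be the element of $X$ that was chosen first, let $R$ be the uncovered set just before that choice, and put $\alpha=|\overline u\cap R|$. Each later element of $X$ covered a new node of $R$, so
\[
|\overline X\cap R|\ge\alpha+|X|-1 .
\]
By the choice of $u$, we have $|N_i^+\cap R|\le|\overline i\cap R|\le\alpha$. If $|N_i^+\cap R|<\alpha$, then \eqref{hall} follows.

Otherwise $\overline X\setminus N_i^+$ has at least $|X|-1$ nodes in $R$. Moreover $i$ was tied with $u$, so $d_i\le d_u$ and
\[
|\overline u\setminus R|=d_u+1-\alpha>d_i-\alpha=|N_i^+\setminus R| .
\]
Thus $\overline X\setminus N_i^+$ also has a node outside $R$. \cqfd

\begin{theorem}\label{extremes}
Let $L-1\ge d_1\ge\dots\ge d_L\ge0$, and let $t$ be the least integer with $\sum_{j\le t}(d_j+1)\ge L$. Over all graphs with these out-degrees,
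\[
\min\mu=D,\qquad\max\mu=L-t .
\]
\end{theorem}
\pf For the minimum, let $\C$ consist of the last $D$ nodes, so that $1\notin\C$. Every node outside $\C$, and every node of $\C$ with out-degree less than $D$, sends all its edges into $\C$. In particular $N_1^+=\C$. A node $c\in\C$ of out-degree $D$ receives the out-neighbors $(\C\setminus\{c\})\cup\{1\}$. These are linked to $\C$ by means of the edge $(1,c)$. Hence $\mu=D$.

A dominating set has at least $t$ nodes, so Theorem~\ref{greedy} gives $\mu\le L-t$. To attain this bound, partition $V$ into sets $V_j\ni j$, $1\le j\le t$, with $|V_j|=d_j+1$ for $j<t$ and $|V_t|\le d_t+1$. Choose sets $V_j'\supseteq V_j$ of size $d_j+1$. Every node of $V_j$ has out-degree at most $d_j$, so it can send all its edges into $V_j'$. Then $N_j^+=V_j'\setminus\{j\}$, and $\overline X\setminus N_j^+\subseteq\{j\}$ for all $X\subseteq V_j$. By \eqref{hall}, at most one node of each $V_j$ is unmeasured. \cqfd

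The number $t$ is known in domination theory as the Slater number \cite{GR}. Since $t\ge L/(D+1)$, with $t=\lceil L/(D+1)\rceil$ for equal out-degrees, we obtain a counterpart to the bound $\mu\ge D$.

\begin{corollary}\label{fraction}
Every network satisfies $\mu\le\lfloor DL/(D+1)\rfloor$, and this is attained for all $D<L$.
\end{corollary}

The extremal graphs above are usually disconnected, but requiring strong connectivity changes the fraction little. Replace the pairs in Section~\ref{examples} by complete digraphs on $D$ nodes. The resulting graph is strongly connected and has all out-degrees equal to $D$. By \eqref{hall}, it has $\mu\ge(D-1)L/D$.

\section{Results for typical networks}\label{typical}
From now on the graph is chosen uniformly among those with out-degrees $(d_i)$, and we assume that
\begin{equation}\label{range}
\sum_i d_i\ge L-1,\qquad D\le\sqrt L .
\end{equation}
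The first condition holds whenever the sequence belongs to some connected graph.

We say that \emph{typically} $\mu\lesssim F$ if for every $\varepsilon>0$ there is a constant $K$, depending on $\varepsilon$ alone, such that $\PP(\mu\le KF)\ge1-\varepsilon$ for all $L$ and all sequences under consideration. The meaning of $\gtrsim$ is analogous, and $\asymp$ stands for both.

The first upper bound comes from cutting the graph into about $\sqrt Q$ trees, each of which drains into its own sensor.

\begin{theorem}\label{upper1}
Under \eqref{range}, typically $\mu\lesssim s+\Lambda+\sqrt Q$.
\end{theorem}
\pf see Appendix.

\smallskip
When branching nodes are numerous, paths can avoid each other and fewer sensors are needed.

\begin{theorem}\label{upper2}
Under \eqref{range}, if $Q>0$, then typically $\mu\lesssim s+D+\Lambda+aQ/b^2$.
\end{theorem}
\pf see Appendix.

\smallskip
The next theorem shows that no placement of the sensors improves on the better of these two by more than a constant factor.

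\begin{theorem}\label{lower}
Under \eqref{range}, typically $\mu\gtrsim s+D+\Lambda+\psi$.
\end{theorem}
\pf see Appendix.

\smallskip
Together they give our main result.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a constant $K$ with the following property. For every $L$ and every out-degree sequence satisfying \eqref{range}, all but a fraction $\varepsilon$ of the graphs with these out-degrees satisfy
\[
\Phi/K\le\mu\le K\Phi ,
\]
where $\Phi$ is given by \eqref{Phi}.
\end{theorem}
\pf Combine Theorem~\ref{lower} with Theorem~\ref{upper1} if $\psi=\sqrt Q$, and with Theorem~\ref{upper2} otherwise. \cqfd

If $a=0$, then $\psi=0$ and $\Lambda\le\ln2$. The bounds of \cite{BGHP} are then of the right order.

\begin{corollary}\label{norelay}
Under \eqref{range}, if no node has out-degree one, then typically $\mu\asymp s+D$.
\end{corollary}

With relays the gap can be a power of $L$, and we can say exactly which power.

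\begin{corollary}\label{cube}
Let $2\le D\le\sqrt L$. For all sequences with out-degrees between $1$ and $D$, typically
\[
\mu\lesssim D^{4/3}L^{1/3} .
\]
If $\lfloor(DL)^{2/3}/2\rfloor$ nodes have out-degree $D$ and all others have out-degree one, then typically $\mu\asymp D^{4/3}L^{1/3}$.
\end{corollary}
\pf We have $s=0$, $\Lambda\le\ln(1+\sqrt L)$ and $Q\le bD^2$. If $Q>0$, then
\[
\psi\le(D\sqrt b)^{2/3}\,(D^2L/b)^{1/3}=D^{4/3}L^{1/3}.
\]
For the stated sequence, $a\ge L/2$ and $Q\ge bD^2/2$. Both $\sqrt Q$ and $aQ/b^2$ are then of order $D^{4/3}L^{1/3}$. \cqfd

This delimits the statement that few measurements often suffice. If $D=o(\sqrt L)$, then $\mu/L\to0$ in probability, uniformly over all sink-free sequences. Once $D$ is of order $\sqrt L$, there are sink-free sequences for which most graphs need a constant fraction of their nodes measured.

The cost in Corollary~\ref{cube} is not caused by a lack of paths to the sensors. Keep one random outgoing edge at each node and apply Lemma~\ref{cycles} below. This shows that a set of $O(\ln L)$ nodes, in expectation, can be reached from everywhere. The remaining sensors are needed only to make the paths disjoint.

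\section{Conclusions}\label{conclusion}
For fully excited networks of known topology, the out-degrees confine the least number of measured nodes to the interval from $D$ to $L-t$, and both ends occur. Under \eqref{range} they also determine its typical order. Nodes of out-degree one are the only reason why this order can exceed the bounds of \cite{BGHP}.

We have not optimized the constant $K$, and we have not determined the typical order for $D>\sqrt L$. It also remains open what happens when the in-degrees are prescribed as well, and what the exact maximum is among strongly connected graphs.

\section{Appendix}
Fix $\varepsilon\in(0,1)$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\varepsilon$. An event is \emph{likely} if its probability is at least $1-O(\varepsilon)$, with an absolute constant. We intersect only a bounded number of likely events, so the theorems follow by rescaling $\varepsilon$. Since $1\le\mu\le L$ and $\Lambda\ge\ln(3/2)$, we may assume that $L$ exceeds any given function of $\varepsilon$, and in particular that $L\ge16$. Note that \eqref{range} gives $Q\le L^2$.

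To generate the graph, let each node $i$ independently choose a uniform ordered list of $d_i$ distinct nodes of $V\setminus\{i\}$, called its \emph{draws}. Draws may be revealed in any adaptive order. Given those already revealed,
\begin{equation}\label{draw}
\text{a new draw equals any given node with probability at most }\frac1{L-D}\le\frac2L .
\end{equation}

Let $Y$ be the number of cycles that consist of relays, and mark the smallest node of each. The \emph{roots} are the marked nodes and the non-relays; they form a set $W$. Starting from any node $u$ and following the edges of relays, one meets a first root $\varphi(u)$. The \emph{basin} $\varphi^{-1}(v)$ of a root $v$, with the edges leaving its other nodes, is a tree directed towards $v$. Let $T_v$ be its number of nodes. These objects depend only on the draws of the relays.

Let $\C_0$ be the set of the $s+Y$ roots that are not branching. A set $\C\supseteq\C_0$ is identifying as soon as $N_i^+$ is linked to it for all branching $i$. Indeed, every root, and hence every node, then has a path to $\C$, and this is all that a relay requires.

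\begin{lemma}\label{cycles}
$\Lambda/2-2\le\E Y\le4e\Lambda$, and $\operatorname{Var}Y\le\E Y$.
\end{lemma}
\pf We have $\E Y=\sum_{k=2}^aP_k/k$, where $P_k=\prod_{j=0}^{k-1}\frac{a-j}{L-1}$. Put $\ell=L/(b+\sqrt L)$. Using $(L/(L-1))^L\le4$ and $k^2/(4L)\ge k/\sqrt L-1$, we get
\[
P_k\le4\exp\Big(-\frac{kb}L-\frac{k^2}{4L}\Big)\le4e\cdot e^{-k/\ell}.
\]
The upper bound follows from $\sum_{k\ge1}e^{-k/\ell}/k=-\ln(1-e^{-1/\ell})\le\ln(1+\ell)$. For $k\le\ell/2$ we have $P_k\ge1-k(b+k)/L\ge1/2$, which gives the lower bound. Finally, the occurrences of two distinct cycles of relays are independent if the cycles are disjoint, and mutually exclusive otherwise. \cqfd

\begin{lemma}\label{collision}
Suppose that draws are revealed one at a time, that each lands in a fixed set $S$ with conditional probability at least $\sigma$, and that we stop no later than the second such landing. Suppose that, before the $m$-th draw, at most $m+\ell$ nodes are declared forbidden. Then some draw hits a forbidden node with probability at most $16(\sigma^{-2}+\ell\sigma^{-1})/L$.
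\end{lemma}
\pf The number $\tau$ of draws is dominated by a sum of two geometric variables of mean $1/\sigma$. So $\E\tau\le2/\sigma$ and $\E\tau^2\le8/\sigma^2$. By \eqref{draw}, the probability is at most $\sum_m\PP(\tau\ge m)\,2(m+\ell)/L\le2(\E\tau^2+\ell\,\E\tau)/L$. \cqfd

\noindent{\bf Proof of Theorem~\ref{upper1}}

By Markov's inequality and Lemma~\ref{cycles}, it suffices to show that $\E\mu\le s+\E Y+O(\sqrt Q)$. If $Q=0$, then $\C_0$ is identifying. Otherwise put
\[
N=\big\lceil(L\sqrt Q)^{1/2}\big\rceil,\qquad\ell=\lceil L/N\rceil ,
\]
so that $\sqrt L\le N\le L$ and $N^2/L\asymp\sqrt Q$. Let $f(v)$ be the first draw of $v$.

\step{Step 1: placing the sensors.}
We grow a set $S$ path by path, as in Aldous's line-breaking construction of random trees \cite{Aldous}. Initially $S$ is the set of nodes of out-degree zero. While $|S|<N$, start at a node outside $S$ and follow $f$ until a draw lands in $S$ or on the current path. Then add that path to $S$.

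Fewer than $N$ draws are made while $S$ and the current path together have fewer than $N$ nodes. Each of them ends a path with conditional probability at most $2N/L$, and every path but the last ends in this way. So the expected number of paths is at most $1+2N^2/L$. Each later draw ends the last path with probability at least $N/(2L)$. So the paths contain at most $N+2L/N\le3N$ nodes in expectation.

Cut the paths into as few \emph{segments} of at most $\ell$ consecutive nodes as possible. Measure the last node of each segment, and measure $\C_0$. The expected number of segments is at most $1+5N^2/L=O(\sqrt Q)$. We also regard each node of out-degree zero as a segment, so that the segments partition $S$.

\step{Step 2: routing.}
Condition on Step 1. The \emph{route} of a draw starts at the drawn node, follows $f$ until it reaches $S$, and then follows its segment to the end. A pair of draws of a branching node $i$ is \emph{bad} if one of the two routes never reaches $S$, or if the routes meet.

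Fix a pair. Reveal the draw of smaller index and its route, and then the other draw and its route. The second draw has not been revealed before. The first has been revealed only if it is $f(i)$ with $i\in S$, and then it lies in $S$. Forbid the node $i$, the values drawn so far in this step, and the segment of the first route once it is known. Stop if a forbidden node is hit. If none is hit, the pair is not bad.

Each new draw is uniform on $V$ minus at most three nodes. It therefore lands in $S$ with probability at least $(N-3)/L\ge N/(4L)$. By Lemma~\ref{collision}, the pair is bad with probability $O(L/N^2)=O(1/\sqrt Q)$. There are $Q/2$ pairs, so the expected number of bad pairs is $O(\sqrt Q)$.

The draws of $i$ that belong to no bad pair are linked to the measured nodes by their routes. By Lemma~\ref{repair}, two more sensors per bad pair make the set identifying. \cqfd

\noindent{\bf Proof of Theorem~\ref{upper2}}

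Put $B=b^2/L$, and let $M\ge1$ be a large constant depending on $\varepsilon$. Since $Q>0$, we have $D\ge2$ and $\sqrt Q\ge D/2$.

Suppose first that $B<MD$. Then $b^2<ML^{3/2}$, so $a\ge L/2$ for large $L$. Hence $aQ/b^2\ge Q/(2MD)\ge\sqrt Q/(4M)$, and Theorem~\ref{upper1} gives the result.

Assume from now on that $B\ge MD$. Define
\[
\beta=\frac{b-1}{L-1},\qquad\theta=\frac{\beta^2L}4,\qquad\pi(v)=\frac{T_v}L\quad(v\in W).
\]
Then $b/(2L)\le\beta\le b/L$ and $B/16\le\theta\le B/4$, and $\pi$ is a probability distribution on $W$. We call $\pi(X)$ the \emph{weight} of $X\subseteq W$.

\step{Step 1: the basins.}
Fix distinct nodes $u,u'$. Follow the edges of relays from $u$, and then from $u'$, until a non-relay is reached. Forbid $u$, $u'$ and the earlier values, and stop if one of them is hit. Lemma~\ref{collision}, with $\sigma=b/L$ and $\ell=1$, gives two facts.
\begin{itemize}
\item[(i)] The nodes $u,u'$ share a basin with probability $O(1/B)$. This probability is zero if neither is a relay.
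\item[(ii)] The root $\varphi(u)$ is marked with probability $O(1/B)$.
\end{itemize}

Next let $v$ be a non-relay. Explore its basin backwards, keeping a queue of the nodes whose incoming relay edges are still to be revealed. Suppose that $j$ nodes have been processed and the queue is nonempty. At most $a-j$ relays are undiscovered, and each points to the next node independently with probability $1/(L-1-j)$. The number $\xi$ of newly discovered nodes is thus binomial with mean at most $a/(L-1)=1-\beta$. Conditionally on the past,
\[
\E(1+\beta)^{\xi-1}\le\frac{e^{\beta(1-\beta)}}{1+\beta}\le e^{-\beta^2/2}.
\]
If $q_j$ is the queue length after $j$ steps, then $(1+\beta)^{q_j}e^{j\beta^2/2}$ is a supermartingale until the queue empties, which happens at time $T_v\le L$. Since $q_0=1$,
\begin{equation}\label{mgf}
\E e^{2\theta\pi(v)}=\E e^{\beta^2T_v/2}\le1+\beta .
\end{equation}

The inequality $ye^y\le(e^{2y}-1)/2$ now gives $\E[\pi(v)e^{\theta\pi(v)}]\le\beta/(2\theta)\le4/b$. By (ii), the total weight of the marked roots has expectation $O(1/\theta)$. Markov's inequality therefore yields a constant $\kappa\ge1$, depending on $\varepsilon$ but not on $M$, such that it is likely that
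\begin{equation}\label{good}
\sum_{v\in W}\pi(v)e^{\theta\pi(v)}\le\kappa .
\end{equation}
In Steps 2--4 we condition on draws of the relays that satisfy \eqref{good}. Put
\[
\kappa_1=(8\kappa)^3,\qquad\eta=\frac1{4\kappa_1},\qquad g(r)=\big(\kappa_1\min\{\eta,r/\theta\}\big)^r .
\]
For $r\ge r_0\ge1$ we have $g(r)\le(\kappa_1r/\theta)^{r_0}4^{r_0-r}$ and $(r/r_0)^{r_0}\le e^{r-r_0}$. Hence
\begin{equation}\label{tail}
\sum_{r\ge r_0}g(r)\le4(\kappa_1r_0/\theta)^{r_0}.
\end{equation}
By \eqref{good}, $\sum_v\pi(v)^2\le\kappa/\theta$. For large $M$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{few}
\pi(Z)\le\sqrt{D\kappa/\theta}\le\eta/2\qquad\text{whenever }|Z|\le D .
\end{equation}

\step{Step 2: a counting estimate.}
Let $H$ be the multigraph on $W$ in which each branching node has two edges, which go to the images under $\varphi$ of its first two draws. Disjoint paths of $H$ lift to disjoint paths of the network, starting anywhere in the initial basins. In Steps 2--4, $\partial X$ refers to $H$.

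We consider $k$ \emph{seeds} of one of two kinds. Either they are $k$ specified draws of a branching node $i$, and we put $A_0=\{i\}$. Or they are independent uniform nodes, independent of the graph, and we put $A_0=\emptyset$. The seeds are \emph{$(x,z)$-enclosed} if there is a set $Z\subseteq W\setminus A_0$ with $|Z|\le z$ such that:
\begin{itemize}
\item the roots reachable from the images of the seeds, by paths of $H$ avoiding $Z\cup A_0$, form a set $X$ of exactly $x$ nodes, all branching;
\item $\pi(X\cup Z\cup A_0)\le\eta$.
\end{itemize}
Put $r=k+x-z$ and $\nu=k+2x$. We claim that, if $r\ge1$ and $\nu\le3r$, then
\begin{equation}\label{enclosed}
\PP\big(\text{the seeds are $(x,z)$-enclosed}\big)\le e^{\theta\pi(A_0)}g(r).
\end{equation}

To prove this, fix a binary word of length $\nu$ and explore $H$ breadth first from the seeds. Whenever a new branching root outside $A_0$ appears, the next bit decides whether its two draws will be revealed. If the seeds are enclosed, some word expands exactly the nodes of $X$. That exploration reveals $\nu$ different draws, seeds included, and their images $\xi_1,\dots,\xi_\nu$ lie in $X\cup Z\cup A_0$. At least $r$ of these images are \emph{repeats}, meaning that they lie in $A_0$ or equal an earlier image.

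For a fixed word, \eqref{draw} shows that any given sequence of images has probability at most $2^\nu\prod_m\pi(\xi_m)$. At the cost of a factor $2^\nu$, we may thus treat the images as independent with law $\pi$. Choose $r$ positions for repeats, in at most $2^\nu$ ways. Let $A$ consist of $A_0$ and the images at the other positions. The $r$ chosen images must lie in $A$, and $\pi(A)\le\eta$. The probability of this is
\[
\E\big[\pi(A)^r\,{\bf 1}_{\pi(A)\le\eta}\big]\le\min\big\{\eta^r,\ (r/\theta)^re^{\theta\pi(A_0)}\kappa^\nu\big\},
\]
by \eqref{good} and the inequality $y^r\le(r/\theta)^re^{\theta y}$. Summing over the $2^\nu$ words and using $(8\kappa)^\nu\le\kappa_1^r$ proves \eqref{enclosed}.

\step{Step 3: bottlenecks of large weight.}
In this step all sets $X$ consist of branching nodes. Call $X$ \emph{heavy} if $\pi(X)>\eta/2$, and put $h=\lceil4/\eta\rceil$. We first show that it is likely that
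\begin{equation}\label{gap}
\text{every $X$ with $|\partial X|\le D$ is heavy or has weight less than $h^{-2}$.}
\end{equation}
Take $k=2D$ independent uniform seeds. If some $X$ violates \eqref{gap}, then with conditional probability at least $h^{-4D}$ all their images lie in $X$. By \eqref{few}, the seeds are then $(x,D)$-enclosed for some $x$, with $Z=\partial X$. Here $r=D+x$ and $\nu=2r$. By \eqref{enclosed} and \eqref{tail}, property \eqref{gap} therefore fails with probability at most $4(h^4\kappa_1D/\theta)^D$. This is less than $\varepsilon$ for large $M$.

Assume \eqref{gap}. We use the standard uncrossing argument to build a set $\C_1$, initially empty. The function $\rho(X)=|\partial X|+|X\cap\C_1|$ is submodular. Suppose that its minimum $m$ over heavy sets is at most $D$, and consider the inclusion-minimal heavy sets with $\rho=m$.

If $X,X'$ are two of them, then $X\cup X'$ is heavy, so $\rho(X\cap X')\le m$. By minimality $X\cap X'$ is not heavy, so its weight is less than $h^{-2}$. There are fewer than $h$ such minimal sets, since $h$ of them would have a union of weight at least $h\eta/2-1/2>1$.

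Each of these sets has more than $D$ nodes by \eqref{few}, and at most $D$ of them are in $\C_1$. Add one new node from each set to $\C_1$. This raises $m$ by at least one. After at most $D+1$ rounds we have $|\C_1|\le h(D+1)$, and
\begin{equation}\label{hit}
\text{$\C_1$ meets every heavy set $X$ with $|\partial X|\le D$.}
\end{equation}

\step{Step 4: the remaining bottlenecks.}
Let $\C=\C_0\cup\C_1$ and fix a branching node $i$. A \emph{clash} at $i$ is a pair of nodes of $\overline i$ in the same basin. Discard the draws of $i$ involved in clashes. The others have distinct images, which form a set $S_i\subseteq W\setminus\{i\}$. An \emph{obstruction} at $i$ is a minimal subset of $S_i$ that is not linked to $\C$ in $H-i$.

Let $J$ be an obstruction of size $k$. By Menger's theorem, a set $Z\subseteq W\setminus\{i\}$ with $|Z|\le k-1$ separates $J$ from $\C$ in $H-i$. Let $X$ be the set reachable from $J$ while avoiding $Z\cup\{i\}$, and let $x=|X|$. Then $x\ge1$, since $J\subseteq X\cup Z$. The set $X$ avoids $\C$, so it consists of branching nodes. Also $\partial X\subseteq Z\cup\{i\}$, which has at most $D$ nodes. By \eqref{hit} and \eqref{few}, the $k$ draws that give $J$ are $(x,k-1)$-enclosed.

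We also have $k\le x+2$. To see this, consider the undirected graph on $X\cup Z$ formed by the edges of $H-i$ that start in $X$. Some component $\Gamma$ satisfies $|J\cap\Gamma|>|Z\cap\Gamma|$. Since $Z\cap\Gamma$ separates $J\cap\Gamma$ from $\C$, the minimality of $J$ forces $k=|Z\cap\Gamma|+1$. The component is connected and has at most $2|X\cap\Gamma|$ edges, so $|Z\cap\Gamma|\le|X\cap\Gamma|+1\le x+1$.

Thus $r=x+1\ge r_k:=\max\{2,k-1\}$ and $\nu\le3r$. Let $O_i$ count the sets of $k\ge1$ draws of $i$ that are $(x,k-1)$-enclosed for some $x\ge r_k-1$. This variable does not depend on $\C_1$, and it bounds the number of obstructions at $i$ whenever \eqref{gap} holds. By \eqref{enclosed} and \eqref{tail}, its conditional expectation is at most
\begin{equation}\label{obs}
4e^{\theta\pi(i)}\sum_{k=1}^{d_i}\binom{d_i}k\Big(\frac{\kappa_1r_k}\theta\Big)^{r_k}\lesssim e^{\theta\pi(i)}\frac{d_i^3}{\theta^2}.
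\end{equation}
Indeed, $r_k=2$ for $k\le3$. For $k\ge4$, the $k$-th term of the sum is at most $ed_i(e\kappa_1d_i/\theta)^{k-1}$, and $e\kappa_1D/\theta\le1/2$ for large $M$.

\step{Step 5: the total.}
Delete from $S_i$ one element of each obstruction. What remains is linked to $\C$ in $H$, so the corresponding out-neighbors of $i$ are linked to $\C$ in the network. By Lemma~\ref{repair}, it is likely that
\[
\mu\le s+Y+h(D+1)+2\cdot(\text{number of clashes})+\sum_iO_i .
\]
The draws of branching nodes are independent of the basins, and each is a relay with probability at most $2a/L$. By (i), the expected number of clashes is $\lesssim Qa/(LB)=aQ/b^2$.

By \eqref{obs} and \eqref{mgf}, the expectation of $\sum_iO_i$ on the event \eqref{good} is $\lesssim DQ/B^2$. If $a\ge L/2$, then $DQ/B^2\le Q/B\le2aQ/b^2$. If $a<L/2$, then $B>L/4$, and $Q\le L^2$ gives $DQ/B^2\le16D$. Markov's inequality and Lemma~\ref{cycles} complete the proof. \cqfd

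\noindent{\bf Proof of Theorem~\ref{lower}}

We use the following consequence of Chebyshev's inequality and of $\mu\ge1$.
\begin{itemize}
\item[($*$)] If $\mu\ge I$ for a random variable $I$ with $\operatorname{Var}I\le\E I$, then it is likely that $\mu\gtrsim1+\E I$.
\end{itemize}
We also use negative association \cite{JP}. The inclusion indicators of a sample without replacement are negatively associated, and so is a union of independent families of this kind. Consequently, increasing functions of disjoint groups of the indicators ${\bf 1}_{j\in N_i^+}$ have nonpositive covariance.

\step{Step 1: the first three terms.}
We know that $\mu\ge D$. By \eqref{range}, a node of out-degree zero has an incoming edge with probability at least $1-1/e$, and it must then be measured. These events are nonpositively correlated, so ($*$) gives $\mu\gtrsim s$. By Lemma~\ref{cut}, each cycle of relays contains a measured node. Hence $\mu\ge Y$, and ($*$) with Lemma~\ref{cycles} gives $\mu\gtrsim\Lambda$.

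It remains to show that $\mu\gtrsim\psi$ is likely. We may assume that $\sqrt Q\ge2D$, since otherwise $\psi\le2D\le2\mu$. In particular $D\ge2$ and $\sqrt Q\ge4$.

\step{Step 2: funnels.}
A \emph{$k$-funnel} is a pair $(X,A)$, where $X$ is a set of relays with $|\partial X|\le1$, and $A\subseteq\overline X$ has $k$ nodes. It is \emph{active} if some node has at least two out-neighbors in $A$. By Lemma~\ref{cut}, $X$ must then contain a measured node. Funnels are \emph{disjoint} if their sets $X$ are pairwise disjoint and their sets $A$ are pairwise disjoint.

Condition on the draws of the relays. Suppose that they produce $h$ disjoint $k$-funnels, with $2\le k\le\max\{2,L/\sqrt Q\}$. We claim that it is then likely that
\begin{equation}\label{funnel}
\mu\gtrsim hQk^2/L^2 .
\end{equation}
A branching node $i\notin A$ has exactly two out-neighbors in $A$ with probability at least
\[
\binom{d_i}2\frac{k(k-1)}{(L-1)(L-2)}\Big(1-\frac{(d_i-2)(k-2)}{L-3}\Big)\ge\frac{d_i(d_i-1)k^2}{8L^2},
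\]
because either $k=2$ or $kD\le L/2$. The set $A$ contains at most one branching node, so $\sum_{i\notin A}d_i(d_i-1)\ge Q-D^2\ge3Q/4$. Different nodes draw independently, and $Qk^2/L^2\le4$. Each funnel is therefore active with probability $\gtrsim Qk^2/L^2$. These events are nonpositively correlated, and $\mu$ is at least the number of active funnels. So ($*$) gives \eqref{funnel}.

Let $c\le1/2$ be a small positive constant depending on $\varepsilon$, and put
\[
k_0=\min\{cL^2/b^2,\ L/\sqrt Q\}.
\]

\step{Step 3: the case $k_0<2$.}
Here $\psi\lesssim aQ/L^2$. This is clear if $cL^2/b^2<2$. Otherwise $a\ge L/2$ and $\sqrt Q>L/2$, so $aQ/L^2\ge\sqrt Q/4$. In particular $\psi\lesssim a$, so we may assume that $a$ is large.

Fix a set $R$ of $\lfloor a/4\rfloor$ relays and reveal their draws in turn. With conditional probability at least $1/2$, the draw $v$ of $u\in R$ lies outside $R$ and differs from all earlier draws. Each such success gives a $2$-funnel $(\{u\},\{u,v\})$, and these funnels are disjoint. The number of successes dominates a $\operatorname{Bin}(|R|,1/2)$ variable, so it is likely to be $\gtrsim a$. Now \eqref{funnel} gives $\mu\gtrsim aQ/L^2\gtrsim\psi$.

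\step{Step 4: the case $k_0\ge2$.}
Put $k=\lfloor k_0\rfloor$. Then $a\ge L/2$ and $k\le L/4$. Let $p=1/(L-1)$. For a non-relay $v$ and $1\le j\le k$, Cayley's formula gives
\[
\PP(T_v=j)=\binom a{j-1}j^{j-2}p^{j-1}(1-jp)^{a-j+1}=\frac1j\,\PP\big(\operatorname{Bin}(a,jp)=j-1\big).
\]
This binomial variable has variance at least $j/4$, so each of its point probabilities is $O(j^{-1/2})$. Hence the basins of non-relays that have at most $k$ nodes contain $O(b\sqrt k)=O(\sqrt c\,L)$ nodes in expectation. For small $c$, it is likely that they contain at most $L/8$ nodes.

If $Y\ge L/(8k)$, then $\mu\ge Y\ge\sqrt Q/8\ge\psi/8$. Otherwise the basins of marked roots that have at most $k$ nodes contain at most $L/8$ nodes. Then at least $3L/4$ nodes lie in basins with more than $k$ nodes.

Consider such a basin, with $T$ nodes. As long as the tree has more than $k$ nodes, choose a node $v$ that has at least $k$ other nodes upstream and is as far from the root as possible. Each branch entering $v$ has at most $k$ nodes, so some union $X$ of these branches has between $k$ and $2k-1$ nodes. This set consists of relays and satisfies $\partial X\subseteq\{v\}$. With any $k$ of its nodes as $A$, it forms a $k$-funnel. Remove $X$ from the tree and repeat.

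If this produces $h'\ge1$ funnels, then $T\le2kh'+k\le3kh'$. Summing over the basins, we obtain at least $L/(4k)$ disjoint $k$-funnels. By \eqref{funnel}, it is likely that
\[
\mu\gtrsim\frac{Qk}L\ge\frac12\min\Big\{\frac{cLQ}{b^2},\sqrt Q\Big\}\ge\frac c2\,\psi .
\]
\cqfd

\end{document}
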